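\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\wb}{\bar{\boldsymbol{w}}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\dd}{\boldsymbol{d}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\uu}{\boldsymbol{u}}

\title{\bf A One-Step Proof of the Convergence of\\ Local Descent Methods in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main result of Haddadpour and Mahdavi (2019) states that local SGD on $K$ sampled devices converges at rate $O(1/\sqrt{KT})$ for smooth nonconvex objectives with bounded gradient diversity. We prove it by telescoping one inequality about one local step. The potential is the objective plus a multiple of the variance of a single device's model, with a multiplier that counts down to the next communication. No bound on the client drift is needed. We obtain their explicit error bound, with no larger constants, under a corrected condition on the learning rate. A correction is unavoidable, as two quadratic examples show that the printed condition is insufficient. Other multipliers in the same inequality handle networks and Polyak-\L{}ojasiewicz objectives. A separate argument of a few lines proves their linear rate for local GD under a weaker hypothesis.
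\end{abstract}

\section{Introduction}

In federated learning, $p$ devices with different data train a common model by solving
\[
\min_{\w\in\mathbb{R}^d} f(\w)\triangleq\sum_{j=1}^p q_jf_j(\w),\qquad q_j\ge0,\quad \sum_{j=1}^p q_j=1 .
\]
To save communication, the server samples $K$ devices, lets each take $E$ stochastic gradient steps on its own objective, and averages the results~\cite{mcmahan}. Haddadpour and Mahdavi~\cite{hm} study this method when the \emph{gradient diversity} of the $f_j$ is at most $\lambda$. Their main result (Theorem~3.3 of~\cite{hm}, with explicit form Theorem~4.4) is that the average squared gradient over $T$ steps is $O(1/\sqrt{KT})$, with no residual error from heterogeneity.

Proofs of such results usually have three parts. A descent lemma bounds the progress up to the \emph{client drift}, the distance between local and global models. A drift lemma bounds this distance by going back to the last communication and accumulating gradients and noise. The two are then summed and absorbed into each other. Sampling adds a difficulty, because the averaged model depends on which devices were drawn.

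Our proof rests on two observations. First, the $K$ local runs of a round are i.i.d., so we can study \emph{one more independent run}, which is independent of the averaged model. Second, the variance of this run never has to be bounded. It is enough to bound its growth in one step and to charge that growth at a price proportional to the number of steps left in the round. \emph{Sampling raises this price by $1/K$}, and needs no lemma of its own.

\begin{table}[t]
\centering\small
\begin{tabular}{|l||c|c|l|l|}
\hline
Problem/Method & In~\cite{hm} & Here & Error bound & Learning-rate condition\\
\hline\hline
Nonconvex, SGD (rate) & Thm.~3.3 & Thm.~\ref{thm:informal} & same & same\\ \hline
Nonconvex, SGD (explicit) & Thm.~4.4 & Thm.~\ref{thm:main} & no larger & corrected (Remark~\ref{rem:cond})\\ \hline
PL, GD & Thms.~3.1, 4.1 & Thm.~\ref{thm:gd} & same & weaker\\ \hline
PL, SGD & Thm.~4.2 & Thm.~\ref{thm:pl} & same rate if $T\ge K^2$ & different\\ \hline
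Network, equal weights & Thm.~4.7 & Thm.~\ref{thm:net} & no larger & same up to a constant\\ \hline
\end{tabular}
\caption{The statements proved here, compared with those of~\cite{hm}.}
\label{tab}
\end{table}

\subsection{Contributions}
Table~\ref{tab} summarizes the results.
\begin{itemize}
\item We prove the nonconvex theorem from one inequality, Lemma~\ref{lem}. The proof uses smoothness, the Cauchy--Schwarz inequality and the variance of an i.i.d.\ average, and no cited result.
\item We show that Theorem~4.4 of~\cite{hm} is false as printed, for two separate reasons. Our condition repairs both and has a smaller absolute constant. The $O(1/\sqrt{KT})$ statement holds unchanged.
\item We obtain the networked bound and a bound under the Polyak-\L{}ojasiewicz (PL) condition by changing the price. We also prove the linear rate for local GD, for learning rates larger by a factor of at least $L/\mu$.
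\end{itemize}

\paragraph{Organization} Section~\ref{sec:related} reviews earlier proofs. Section~\ref{sec:setup} gives the algorithm and assumptions, Section~\ref{sec:conv} the precise theorems, and Section~\ref{sec:concl} some open points. The whole proof of the main theorem is Appendix~\ref{app:main}. The later appendices contain the extensions and counterexamples.

\paragraph{Notation} The Euclidean norm is $\|\cdot\|$. For random vectors we write $|X|=(\Ex\|X\|^2)^{1/2}$ and $(X,Y)=\Ex\langle X,Y\rangle$. For a learning rate $\eta$, smoothness constant $L$ and lower bound $f^*$, we put
\[
h\triangleq\eta L,\qquad \rho\triangleq\frac{K+1}{K},\qquad \Delta\triangleq f(\wb^{(0)})-f^* .
\]

\section{Additional Related Research}\label{sec:related}

\paragraph{Local SGD with Periodic Averaging.}
Stich~\cite{stich} analyzed local SGD through the virtual average of the local models. We use this average, and his weighted summation in Appendix~\ref{app:pl}. Wang and Joshi~\cite{wj} proved the networked bound for identical objectives by expanding the disagreement in powers of the mixing matrix. Koloskova et al.~\cite{koloskova} cover heterogeneous objectives under assumptions that include ours, without server-side sampling. They use a descent lemma, a consensus recursion and a lemma that sums the recursion. Qin, Etesami and Uribe~\cite{qin} combine descent and consensus bounds under a strong growth condition.

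\paragraph{Federated Optimization.}
For sampled devices, the closest analyses are those of Karimireddy et al.~\cite{scaffold}, Wang et al.~\cite{fednova} and Jhunjhunwala et al.~\cite{fedvarp}. They combine a descent lemma for a whole round with a drift lemma, and bound the gradient at communication times. A sampling error of order $hE/K$ times the gradient dissimilarity is explicit in~\cite{fedvarp}. It corresponds to one of the two terms missing from~\cite{hm}. The recent analysis of Wang, Huang, Johansson and Pu~\cite{abc} allows more general noise and heterogeneity, and also passes through a drift lemma. Virtual runs for unsampled devices appear in~\cite{li,abc}. Our extra run is a variant of these, and of the classical ghost sample.

\paragraph{Potentials with Time-Dependent Weights.}
Adding a consensus term to the objective is standard in decentralized optimization. A weight that decreases to zero at the end of an epoch was used by Reddi et al.~\cite{reddi} for nonconvex SVRG. Alghunaim~\cite{alghunaim} uses a time-varying norm to get a one-step analysis of gradient tracking. What we add is the use of an explicit linear weight on the variance of one independent run, so that drift and sampling are paid for by the same term.

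\section{Local Federated Optimization}\label{sec:setup}

\subsection{Local federated SGD (\texttt{LFSGD})}
The $T$ steps are divided into rounds of $E$ steps, and the last round may be shorter. At the start of a round, the server draws $J_1,\dots,J_K$ independently from $\boldsymbol q=(q_1,\dots,q_p)$. Run $i$ starts at the server's model and performs
\[
\w_i^{(t+1)}=\w_i^{(t)}-\eta\,\dd_i^{(t)},
\]
where $\dd_i^{(t)}$ is a stochastic gradient of $f_{J_i}$ at $\w_i^{(t)}$ on a fresh mini-batch of size $B$. We write $\wb^{(t)}=\frac1K\sum_i\w_i^{(t)}$. At the end of the round this average becomes the server's model. Different runs use independent mini-batches even when they use the same device, as in the variance computation of~\cite{hm}. With exact gradients the method is called \texttt{LFGD}.

The assumptions are those of~\cite{hm}.

\begin{assumption}[Smoothness]\label{a:smooth}
Every $\nabla f_j$ is $L$-Lipschitz, and $f\ge f^*$.
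\end{assumption}
\begin{assumption}[Bounded Gradient Diversity]\label{a:div}
For some $\lambda\ge1$ and all $\w$, $\sum_jq_j\|\nabla f_j(\w)\|^2\le\lambda\|\nabla f(\w)\|^2$.
\end{assumption}
\begin{assumption}[Local Variance]\label{a:var}
Given the past, a stochastic gradient of $f_j$ at $\w$ has mean $\nabla f_j(\w)$ and variance at most $C_1\|\nabla f_j(\w)\|^2+\sigma^2/B$.
\end{assumption}

\begin{theorem}[Informal]\label{thm:informal}
Under Assumptions~\ref{a:smooth}--\ref{a:var}, run \texttt{LFSGD} with $\eta=\frac1L\sqrt{K/T}$, $E=O(\sqrt{T/K^3})$ and $K=\Omega(\sqrt\lambda)$. Then, for large $T$,
\[
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla f(\wb^{(t)})\|^2=O\Big(\frac1{\sqrt{KT}}\Big).
\]
\end{theorem}
Appendix~\ref{app:informal} gives the constants and the threshold on $T$. Two of the extensions use one more assumption.

\begin{assumption}[PL]\label{a:pl}
We have $f^*=\min f$, and $\|\nabla f(\w)\|^2\ge2\mu(f(\w)-f^*)$ for all $\w$, where $0<\mu\le L$. We put $\kappa=L/\mu$.
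\end{assumption}

\subsection{Networked local SGD (\texttt{NFSGD})}
Here $q_j=1/p$, every device takes local steps with independent mini-batches from a common initial point, and $\wb=\frac1p\sum_j\w_j$. After each round, $\w_j$ is replaced by $\sum_iW_{ji}\w_i$. The matrix $\mathbf W$ is symmetric and doubly stochastic, and its eigenvalues on $\mathbf 1^\perp$ have modulus at most $\zeta<1$. The case $\zeta=0$ is local SGD with full participation.

\section{Convergence Analysis}\label{sec:conv}

Let $\w$ be the model of one local run. Our potential is
\[
\Ex f(\wb)+\frac{cL}{2}\,\Ex\|\w-\Ex\w\|^2 .
\]
The error in one step of descent is proportional to the current variance of $\w$, so lowering $c$ by a fixed amount pays for it. We lower $c$ at every step until it reaches zero at the end of the round. Raising it again is free, since the variance is zero when a round starts.

\subsection{Convergence of \texttt{LFSGD}}

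\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:smooth}--\ref{a:var}, suppose that
\begin{equation}\label{eq:cond}
h+3\lambda h\,(3E+1+C_1)\Big(\frac1{2K}+\rho hE\Big)\le\frac1{10}.
\end{equation}
Then for every $T\ge1$, \texttt{LFSGD} satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla f(\wb^{(t)})\|^2\le
\frac{8\Delta}{5\eta T}+\frac{\eta L\sigma^2}{KB}+\frac{6\rho\,\eta^2L^2(E-1)\sigma^2}{5B}.
\end{equation}
\end{theorem}

Term by term, this implies the conclusion of Theorem~4.4 of~\cite{hm},
\begin{equation}\label{eq:hmbound}
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla f(\wb^{(t)})\|^2\le
\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}{KB}+\frac{2\rho\,\eta^2L^2(E+1)\sigma^2}{B}.
\end{equation}

\begin{remark}\label{rem:cond}
The condition printed in~\cite{hm} is equivalent to
\begin{equation}\label{eq:printed}
\lambda\Big[\rho h^2\big(2C_1+E(E+1)\big)+h\Big(1+\frac{C_1}K\Big)\Big]\le1 .
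\end{equation}
Expanding the product in~\eqref{eq:cond} shows that our condition holds whenever
\[
\lambda\Big[\rho h^2\big(2C_1E+E(E+1)\big)+h\Big(1+\frac{C_1+E}K\Big)\Big]\le\frac1{90}.
\]
Apart from the absolute constant, which we have not optimized, there are two changes: $2C_1$ becomes $2C_1E$, and $C_1/K$ becomes $(C_1+E)/K$. The next proposition shows that both terms need correcting, whatever constant is put on the right of~\eqref{eq:printed}.
\end{remark}

\begin{proposition}\label{prop}
For every $\epsilon\in(0,1/8]$ there are quadratic problems satisfying Assumptions~\ref{a:smooth}--\ref{a:var} for which the left side of~\eqref{eq:printed} is at most $8\epsilon$ and~\eqref{eq:hmbound} fails for large $T$. They can be chosen
\begin{enumerate}
\item[(a)] with identical devices and $\lambda hE/K\le\epsilon$, or
\item[(b)] with exact gradients and any prescribed $K$.
\end{enumerate}
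\end{proposition}

\paragraph{Comparison to past work} The two failures match two steps in~\cite{hm}. The proof of Lemma~C.1 there loses a factor $E$ when it sums the $C_1$ terms over a round, and Lemma~B.3 treats the sampled set as independent of $\wb^{(t)}$. That proof also applies the diversity bound to gradients taken at different points, whereas we use it only at a common point. Compared with~\cite{wj,koloskova,qin,scaffold,fednova,fedvarp,abc}, our proof removes the drift lemma. No recursion is unrolled, no double sum is exchanged, and no estimate involves two different time steps.

The same inequality applies to decreasing learning rates.

\begin{theorem}\label{thm:pl}
Under Assumptions~\ref{a:smooth}--\ref{a:pl}, run \texttt{LFSGD} with $\eta_t=\frac4{\mu(t+a)}$, where $a$ is large enough that $\eta=4\eta_0$ satisfies~\eqref{eq:cond}. Then
\[
\Ex f(\wb^{(T)})-f^*\le\frac1{(T+a-1)^3}\Big[a^3\Delta+\frac{12\kappa\sigma^2T(T+2a)}{\mu KB}+\frac{3072\kappa^2\sigma^2ET}{\mu B}\Big].
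\]
\end{theorem}

\begin{remark}
One can take $a=\alpha E$ with $\alpha$ depending only on $\kappa,\lambda,C_1$. The bound is then $O(1/(KT))$ for $E=O(T^{2/3}/K^{1/3})$ and $T\ge K^2$. Theorem~4.2 of~\cite{hm} has different conditions on $a$, smaller constants and a further factor $1/K$ in the last term. We do not claim that form.
\end{remark}

\subsection{Convergence of \texttt{LFGD}}

\begin{theorem}\label{thm:gd}
Under Assumptions~\ref{a:smooth}, \ref{a:div} and~\ref{a:pl}, if $4\lambda\eta LE\le1$, then \texttt{LFGD} satisfies
$\Ex f(\wb^{(T)})-f^*\le e^{-\mu\eta T}\Delta$ for all $K$ and $T$.
\end{theorem}

This is the conclusion of Theorem~4.1 of~\cite{hm}. The hypothesis there is $\lambda\eta L\big(1+4\kappa E/(1-\mu\eta)^{E-1}\big)\le1$ with $\mu\eta<1$, which implies ours.\footnote{We quote the hypothesis from Theorem~3.1 and Lemma~A.5 of~\cite{hm}. The display in their Theorem~4.1 has a stray extra factor $1/\mu$.}

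\subsection{Convergence of \texttt{NFSGD}}

\begin{theorem}\label{thm:net}
Under Assumptions~\ref{a:smooth}--\ref{a:var}, put $c_*=\frac{5hE}{2(1-\zeta^2)}$ and suppose that
\begin{equation}\label{eq:netcond}
h+\lambda\big[2c_*^2+h(1+C_1)(c_*+1/p)\big]\le\tfrac1{10}.
\end{equation}
Then for every $T\ge1$, \texttt{NFSGD} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla f(\wb^{(t)})\|^2\le
\frac{8\Delta}{5\eta T}+\frac{4\eta L\sigma^2}{5pB}+\frac{\eta^2L^2\sigma^2}{B}\Big(\frac{1+\zeta^2}{1-\zeta^2}E-1\Big).
\]
\end{theorem}

The last term is exactly the network error of~\cite{wj} and of Theorem~4.7 of~\cite{hm}. In our proof it comes from the average value of $c$ over a round.

\section{Conclusion and Future Directions}\label{sec:concl}

One inequality for one local step gives the nonconvex rate of local SGD with sampled devices, and also its networked and PL versions. We have not determined the best constant in~\eqref{eq:cond}, and weights that are not linear in time may improve it. It would also be useful to carry the argument over to the more general noise model of~\cite{abc}.

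\begin{thebibliography}{99}
\bibitem{alghunaim} S.~A. Alghunaim. Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis. arXiv:2608.16271, 2026.
\bibitem{hm} F.~Haddadpour and M.~Mahdavi. On the convergence of local descent methods in federated learning. arXiv:1910.14425, 2019.
\bibitem{fedvarp} D.~Jhunjhunwala, P.~Sharma, A.~Nagarkatti, and G.~Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. In \emph{UAI}, 2022.
\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In \emph{ICML}, 2020.
\bibitem{koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich. A unified theory of decentralized SGD with changing topology and local updates. In \emph{ICML}, 2020.
\bibitem{li} X.~Li, K.~Huang, W.~Yang, S.~Wang, and Z.~Zhang. On the convergence of FedAvg on non-IID data. In \emph{ICLR}, 2020.
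\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.
\bibitem{qin} T.~Qin, S.~R. Etesami, and C.~A. Uribe. Faster convergence of local SGD for over-parameterized models. arXiv:2201.12719, 2022.
\bibitem{reddi} S.~J. Reddi, A.~Hefny, S.~Sra, B.~P\'oczos, and A.~Smola. Stochastic variance reduction for nonconvex optimization. In \emph{ICML}, 2016.
\bibitem{stich} S.~U. Stich. Local SGD converges fast and communicates little. In \emph{ICLR}, 2019.
\bibitem{wj} J.~Wang and G.~Joshi. Cooperative SGD: A unified framework for the design and analysis of communication-efficient SGD algorithms. arXiv:1808.07576, 2018.
\bibitem{fednova} J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. In \emph{NeurIPS}, 2020.
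\bibitem{abc} Z.~Wang, K.~Huang, K.~H. Johansson, and S.~Pu. On federated averaging with partial participation under the ABC variance condition. arXiv:2611.14239, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a round and condition on everything before its devices are drawn. The $K$ runs, each consisting of a device and its iterates, are then i.i.d. Let $(J,\w^{(t)})$ be one more independent copy, which is not included in $\wb^{(t)}$. All second moments are finite, since gradients grow at most linearly. At a given step we drop the index $t$ and write
\[
F=\Ex f(\wb),\qquad G=|\nabla f(\wb)|,\qquad v=L\,|\w-\Ex\w| .
\]
A subscript $+$ denotes the value after the local step.

\begin{lemma}\label{lem}
Let $c\ge0$, $\delta>0$ and $\gamma=c+1/K$. If the learning rate of the step satisfies
\begin{equation}\label{eq:lemcond}
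h+\lambda h\big(\gamma^2/\delta+\gamma(1+C_1)\big)\le\tfrac1{10},
\end{equation}
then
\begin{equation}\label{eq:step}
F_++\frac{c}{2L}\,v_+^2\;\le\;F+\frac{c+2\rho h+\delta}{2L}\,v^2-\frac58\,\eta G^2+\frac{\eta h\gamma\sigma^2}{2B}.
\end{equation}
\end{lemma}

To deduce the theorem, put
\begin{equation}\label{eq:par}
\omega=\frac1{2K}+\rho hE,\qquad \delta=\frac\omega E,\qquad \theta=2\rho h+\delta .
\end{equation}
At a step that is followed by $r$ more steps in its round, take $c=\theta r$. Then $\gamma\le\theta E+1/K=3\omega$, so~\eqref{eq:cond} implies~\eqref{eq:lemcond}. The variance terms in~\eqref{eq:step} cancel over the round, because the weight on the right is $\theta(r+1)$, the first $v$ is zero and the last $c$ is zero. Taking total expectations and summing over all rounds gives
\begin{equation}\label{eq:sum}
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla f(\wb^{(t)})\|^2\le\frac{8\Delta}{5\eta T}+\frac{4h\sigma^2}{5B}\,\bar\gamma,
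\end{equation}
where $\bar\gamma$ is the average of $\gamma$ over the $T$ steps. The average of $r$ is at most $(E-1)/2$, so $\bar\gamma\le\frac5{4K}+\frac32\rho h(E-1)$. This is~\eqref{eq:main}. \qed

\subsection{Proof of Lemma~\ref{lem}}

Let $\g=\nabla f_J(\w)$, and let $\dd$ be the stochastic gradient of the extra run. Let $\bar\g$ and $\bar\dd$ be the averages of the same quantities over the $K$ actual runs. Put
\[
D=L|\w-\wb|,\qquad A=\sqrt\lambda\,(G+D),\qquad N=(1+C_1)A^2+\sigma^2/B .
\]
Averaging $K$ independent copies keeps the mean and divides the variance by $K$. In particular $D^2=\rho v^2$.

Smoothness gives $|\g-\nabla f_J(\wb)|\le D$. Since $(J,\w)$ is independent of $\wb$, we have $|\nabla f_J(\wb)|\le\sqrt\lambda\,G$ and $\Ex[\g-\nabla f_J(\wb)\mid\wb]=\Ex\g-\nabla f(\wb)$. With Assumption~\ref{a:var}, this yields
\begin{equation}\label{eq:basic}
|\g|\le A,\qquad |\dd|^2\le N,\qquad |\Ex\g-\nabla f(\wb)|\le D .
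\end{equation}

\noindent\textbf{Step 1: The variance.} Expanding the square in $\w_+=\w-\eta\dd$ gives
\begin{equation}\label{eq:var}
v_+^2-v^2=-2hL\,(\w-\Ex\w,\g)+h^2|\dd-\Ex\dd|^2\le h\,(2vA+hN).
\end{equation}

\noindent\textbf{Step 2: The objective.} By~\eqref{eq:basic}, $|\bar\dd|^2=\|\Ex\g\|^2+|\dd-\Ex\dd|^2/K\le(G+D)^2+N/K$. Since $\bar\g-\Ex\g$ has mean zero, we also have
\[
(\nabla f(\wb),\bar\g)=(\nabla f(\wb),\Ex\g)+\big(\nabla f(\wb)-\nabla f(\Ex\w),\,\bar\g-\Ex\g\big)
\ge G^2-GD-\frac v{\sqrt K}\cdot\frac A{\sqrt K}.
\]
Smoothness of $f$ therefore gives
\begin{equation}\label{eq:obj}
\frac2\eta(F_+-F)\le-2(\nabla f(\wb),\bar\g)+h|\bar\dd|^2\le-2G^2+2GD+h(G+D)^2+\frac1K\,(2vA+hN).
\end{equation}

\noindent\textbf{Step 3: Adding.} Add $c/h$ times~\eqref{eq:var} to~\eqref{eq:obj}. The common term $2vA+hN$ gets the coefficient $\gamma$. By $2\gamma vA\le\delta v^2/h+h\gamma^2A^2/\delta$ and~\eqref{eq:lemcond},
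\[
\frac2\eta(F_+-F)+\frac ch(v_+^2-v^2)\le-2G^2+2GD+\frac{(G+D)^2}{10}+\frac\delta hv^2+\frac{h\gamma\sigma^2}B .
\]
The first three terms on the right sum to at most $-\frac54G^2+2D^2$. Indeed, the difference is $(13G^2-44GD+38D^2)/20$, which is nonnegative as $22^2<13\cdot38$. Substitute $D^2=\rho v^2$ and multiply by $\eta/2$. \qed

\subsection{Proof of (Informal) Theorem~\ref{thm:informal}}\label{app:informal}

Let $h=\sqrt{K/T}$ and $E\le\alpha\sqrt{T/K^3}$ for some $\alpha>0$. Then $hE\le\alpha/K$, and the left side of~\eqref{eq:cond} is at most
\[
6\alpha(1+4\alpha)\frac\lambda{K^2}+\sqrt{\frac KT}\Big(1+\frac32(1+4\alpha)\frac{\lambda C_1}K\Big).
\]
The first term is at most $1/20$ if $K^2\ge120\alpha(1+4\alpha)\lambda$. So either of the constants in $E=O(\sqrt{T/K^3})$ and $K=\Omega(\sqrt\lambda)$ may be prescribed. The second term is at most $1/20$ if $T\ge900(1+4\alpha)^2K(1+\lambda C_1/K)^2$. Up to the constant this is no new restriction, since~\eqref{eq:printed} already requires $T\ge K(\lambda+\lambda C_1/K)^2$. The right side of~\eqref{eq:main} is then at most
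\[
\frac1{\sqrt{KT}}\Big[\frac85L\Delta+\Big(1+\frac{12\alpha}5\Big)\frac{\sigma^2}B\Big].
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:pl}}\label{app:pl}

Condition~\eqref{eq:cond} forces $hE\le1/9$, so $a\ge144E$ and $\mu\eta_tE\le1/2$. In the round starting at $t_0$, define $\omega,\delta,\theta$ by~\eqref{eq:par} with $\eta=4\eta_{t_0}$. This $\eta$ satisfies~\eqref{eq:cond}, and $4\eta_t\le\eta\le8\eta_t$ throughout the round.

Apply Lemma~\ref{lem} with learning rate $\eta_t$ and $c=2\theta r$. Now $\gamma\le6\omega$, and~\eqref{eq:lemcond} holds because $\eta_t\le\eta/4$. The weight on the right of~\eqref{eq:step} is at most $\theta(2r+1)\le(1-\mu\eta_t)\,2\theta(r+1)$. The PL condition gives $\frac58G^2\ge\mu(F-f^*)$.

Let $\Psi_t$ be the total expectation of $F-f^*+\theta(r+1)v^2/L$ at step $t$, and let $\Psi_T=\Ex f(\wb^{(T)})-f^*$. Since $v=0$ at the start of each round, we obtain for all $t<T$
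\[
\Psi_{t+1}\le(1-\mu\eta_t)\Psi_t+3L\eta_t^2\Big(\frac1{2K}+16L\eta_tE\Big)\frac{\sigma^2}B .
\]
Multiply by $(t+a)^3$, use $(t+a)^3(1-\mu\eta_t)\le(t+a-1)^3$, and sum over $t<T$. \qed

\section{Proof of Theorem~\ref{thm:gd}}

Condition on the model $\x$ at the start of a round of length $n\le E$, and let $G=\|\nabla f(\x)\|$. A local step changes a device's gradient by at most $h$ times its norm. By induction, after $k\le E$ steps the gradient of device $j$ differs from $\nabla f_j(\x)$ by at most $((1+h)^k-1)\|\nabla f_j(\x)\|$. Here $(1+h)^k-1\le e^{1/(4\lambda)}-1\le2/(7\lambda)$.

The round ends at $\x-\eta n\uu$, where $\uu$ is the average of its $nK$ gradients. Assumption~\ref{a:div} and the triangle inequality give $\|\Ex\uu-\nabla f(\x)\|\le\frac27G$ and $|\uu|\le\frac97\sqrt\lambda\,G$. By smoothness and $\lambda hn\le1/4$,
\[
\Ex f(\x-\eta n\uu)\le f(\x)-\eta n\Big(\frac57-\frac18\cdot\frac{81}{49}\Big)G^2\le f(\x)-\frac{\eta n}2G^2 .
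\]
By the PL condition, the round multiplies the expected gap by at most $1-\mu\eta n\le e^{-\mu\eta n}$. \qed

\section{Proof of Theorem~\ref{thm:net}}

We follow the proof of Lemma~\ref{lem}, without conditioning. Let $J$ be a uniform device, independent of the algorithm. Put $\w=\w_J$ and $v=D=L|\w-\wb|$. Bars now denote averages over all devices, that is, expectations over $J$ alone.

Inequalities~\eqref{eq:basic} and~\eqref{eq:var} hold with $\wb,\bar\g,\bar\dd$ in place of $\Ex\w,\Ex\g,\Ex\dd$. So $(\nabla f(\wb),\bar\g)\ge G^2-GD$. Independence of the mini-batches gives $|\bar\dd|^2=|\bar\g|^2+|\dd-\g|^2/p\le(G+D)^2+N/p$. Thus~\eqref{eq:obj} holds with $hN/p$ as its last term. Step~3 then proves~\eqref{eq:step} with $\rho=1$ and $\gamma=c+1/p$, under~\eqref{eq:lemcond} with $c^2/\delta$ in place of $\gamma^2/\delta$.

Take $\delta=h/2$, $\theta=5h/2$ and $c=\zeta^2c_*+\theta r$. The required condition follows from~\eqref{eq:netcond}. During a round the weight falls from at most $\zeta^2c_*+\theta E=c_*$ to $\zeta^2c_*$. Mixing preserves $\wb$ and multiplies $v^2$ by at most $\zeta^2$, so resetting the weight does not increase the potential. Since $v=0$ initially, the sum telescopes to~\eqref{eq:sum}, with
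\[
\bar\gamma\le\frac1p+\zeta^2c_*+\frac{\theta(E-1)}2=\frac1p+\frac{5h}4\Big(\frac{1+\zeta^2}{1-\zeta^2}E-1\Big).
\]
This is the stated bound. \qed

\section{Proof of Proposition~\ref{prop}}

Both examples have equal weights, $\sigma=0$ and $f^*=0$. If~\eqref{eq:hmbound} held for arbitrarily large $T$, it would give
\begin{equation}\label{eq:total}
\eta\sum_{t\ge0}\Ex\|\nabla f(\wb^{(t)})\|^2\le2\Delta .
\end{equation}
Let $n$ be a large integer.

\paragraph{(a)} Take $p=K=E=n$, $\eta=\epsilon/n$ and $f_j(w)=w^2/2$ on $\mathbb R$, starting at $1$. The stochastic gradient is $Zw$, where $Z=n^2+1$ with probability $1/(n^2+1)$ and $Z=0$ otherwise. Then $L=\lambda=1$, $C_1=n^2$ and $\lambda hE/K=\epsilon/n$. The left side of~\eqref{eq:printed} is at most $8\epsilon^2+2\epsilon\le8\epsilon$.

A local step multiplies the second moment by $(1-\eta)^2+\epsilon^2$, which is at least $1+\epsilon^2/2$ for large $n$. Averaging divides it by at most $K$. So each round multiplies it by at least $(1+\epsilon^2/2)^n/n$, which exceeds $2$ for large $n$. The sum in~\eqref{eq:total} is infinite.

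\paragraph{(b)} Take $p=2K$ devices with exact gradients, half with each of the objectives
\[
f_\pm(x,y)=\frac{x^2}{2n}+\frac{y^2}2\pm xy .
\]
The mean of $\|\nabla f_\pm\|^2$ is $\|\nabla f\|^2+x^2+y^2$, so we may take $L=2$ and $\lambda=2n^2$. Let $E=n$, $\eta=\epsilon/n^2$ and $\tau=\eta E\le1/8$. The left side of~\eqref{eq:printed} is at most $32\epsilon^2+4\epsilon\le8\epsilon$. Start at $(1,0)$, so that $2\Delta=1/n$.

Let $\mathbf M=\nabla^2f_+$, and let $S$ be the average of the $K$ signs drawn in a round. Then $\Ex S=0$ and $\Ex S^2=1/K$. The first $k\le E$ steps of the round multiply $\wb$ by
\[
\begin{pmatrix}a_k&Sb_k\\ Sb_k&c_k\end{pmatrix},\qquad\text{where}\quad
\begin{pmatrix}a_k&b_k\\ b_k&c_k\end{pmatrix}=(\mathbf I-\eta\mathbf M)^k .
\]
Bernoulli's inequality gives $(\mathbf I-\eta\mathbf M)^k\succeq\mathbf I-k\eta\mathbf M$, so $a_k\ge1-\tau/n$ and $c_k\ge1-\tau$. Also $\|(\mathbf I-\eta\mathbf M)^E-(\mathbf I-\tau\mathbf M)\|\le e^{2\tau}-1-2\tau\le\tau/2$, so $b_E^2\ge\tau^2/4$. The second moments $X_m,Y_m$ of the two coordinates at the start of round $m$ therefore satisfy
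\[
X_{m+1}\ge\Big(1-\frac{2\tau}n\Big)X_m,\qquad Y_{m+1}\ge(1-2\tau)Y_m+\frac{\tau^2}{4K}X_m .
\]
Hence $\sum_mX_m\ge n/(2\tau)$ and $\sum_mY_m\ge n/(16K)$. Throughout round $m$ we have $\Ex\|\nabla f(\wb)\|^2\ge(1-\tau)^2Y_m\ge Y_m/2$. The left side of~\eqref{eq:total} is thus at least $\tau n/(32K)=\epsilon/(32K)$. This exceeds $1/n$ as soon as $\lambda hE/K=4\epsilon n/K$ exceeds $128$. \qed

\end{document}
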